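# Relay feedback systems approximate every diffeomorphism of a closed manifold, on an attractor that captures all non-sliding trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relay autotuning expects a relay loop to settle into a periodic oscillation. We ask what else the loop can do, when the plant is stable and has relative degree one, a positive DC gain and an inverse response. Given any diffeomorphism of any closed manifold, we build such a plant, with real poles, for which: (i) all non-sliding trajectories converge to one compact attractor, (ii) up to sign, a cross-section of the attractor is a copy of the manifold, and (iii) the return map is as close to the given diffeomorphism as we wish, in any $C^r$ norm. The plant's order depends on the diffeomorphism and on the accuracy. Consequently, there is an open set of these plants for which almost no trajectory becomes periodic, and there are such plants with infinitely many stable limit cycles.

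**Index terms.** Relay feedback, self-oscillations, Poincaré map, attractor, universality, chaos.

## I. Introduction

A relay autotuner [2] closes a loop through a comparator, and waits for a steady rhythm. Rabi [1] asks for broad classes of plants where such a rhythm can be promised. He also asks how its nature can be read from the step response or the root locus.

His candidate class consists of the stable plants with relative degree one, a positive DC gain and an initial inverse response. Under relay feedback their trajectories are bounded. The non-sliding ones keep switching, and never chatter. In order two, these converge to a single limit cycle [3].

This paper is about the long-term behaviours that the class allows in higher orders. The loop is linear apart from one comparator, so one might hope for a short list. We show that, up to an arbitrarily small perturbation, the list contains every invertible smooth dynamical system on a closed manifold.

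### A. Previous results on the range of relay dynamics

Åström [4] gave conditions for the existence and local stability of a symmetric limit cycle. Megretski [5] proved global stability for certain step responses with an initial undershoot. Gonçalves, Megretski and Dahleh [6] gave a computational test for global stability.

Particular plants are known to behave in complicated ways. Cook [7] found chaos, and di Bernardo, Johansson and Vasca [8] studied sliding orbits and their bifurcations. Illing, Ryan and Amann [9] found many coexisting cycles in a loop with a delay. Das, van de Beek and Krebbekx [10] synthesize prescribed periodic waveforms, using a network of relay circuits. None of these works realizes a prescribed dynamical system with one relay.

Realization theorems do exist for other classes of equations. Examples are competitive systems [11], parabolic equations [12], neural networks [13] and potential wells [14]. See [15] for a survey. Those classes offer a free nonlinear function, or many nonlinear units. We have one fixed nonlinearity, and can choose only the linear part.

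We borrow two ideas. The first is to compute with the timing of events, as Maass [16] does for networks of spiking neurons. The second is to let one unit with memory play the units of a network in turn. Cosnard, Tchuente and Tindo [17] do this in discrete time, and Stelzer et al. [18] do it with externally modulated delay lines. Our loop is time-invariant, so it must also create its own clock, from every initial state.

In [1] it is argued that the Poincaré map is continuous, so that all of its high iterates have Brouwer fixed points. However, continuity can fail where a trajectory touches the switching hyperplane without crossing it. We do not use that argument, and our construction exploits such discontinuities.

### B. Our results

The main result is Theorem 1, in Section VI. Take any diffeomorphism $f$ of a closed manifold $M$. Then there is an open set of plants in the above class, of some finite order, with the following behaviour. One compact, stable set attracts every non-sliding trajectory. After identifying each state with its negative, the flow on this set is a suspension of a diffeomorphism of $M$ that is as $C^r$-close to $f$ as desired. If $f$ is structurally stable, it is therefore realized exactly, up to topological conjugacy.

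All these plants can be taken arbitrarily close to one fixed template, in the $L^1$ norm of the impulse response. So plots of their step responses or Nyquist loci, at a given finite resolution, need not tell them apart.

Section VII obtains robust chaos, and any finite or infinite number of stable limit cycles. It also gives a version for a relay with a particular hysteresis width. That version covers all trajectories, and its template step response is monotone.

The results have three limitations. We give no bound on the order. The dynamics of $f$ appears as a small modulation of a repeating pattern of switching times. And for the ideal relay we follow [1] in setting aside the sliding solutions, which can arise only from a null set of initial states.

The proof has four parts. Section III keeps the switches apart. Section IV computes $f$ by a recursion on switching intervals. Section V writes this recursion, and a clock, into the step response. Section VI deals with the infinite memory of a rational plant.

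## II. Preliminaries

### A. The plants and their trajectories

Let $(A,B,C)$ be a minimal realization of a stable, strictly proper plant, with step response $s(t)$. The relay feedback system (RFS) is

$$\dot x=Ax-Bv,\qquad y=Cx,\qquad v\in\operatorname{sign}(y),$$

where $\operatorname{sign}(0)=[-1,1]$.

As in [1], the plant is called *BRL-URF* if it also has relative degree one, a positive DC gain, and an odd number of positive real zeros. Equivalently, $s'(0)=CB<0$ and $s(\infty)>0$.

A trajectory is *non-sliding* if $v$ takes only the values $\pm1$, with finitely many switches in each bounded interval. One starts from every state. Indeed, between two successive switches $CAx$ has to cross the interval $[-|CB|,|CB|]$, so switches cannot accumulate. Since $s(\infty)>0$, switching never stops.

Write $t_k$ for the switching times, $h_k=t_{k+1}-t_k$ for the switching intervals, and $v_k$ for the value of $v$ on $(t_k,t_{k+1})$. A switch is *transversal* if the left derivative of $y$ is nonzero there. The right derivative then has the same sign.

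### B. The Poincaré map

Let $\mathcal S=\{x:Cx=0\}$. For $x\in\mathcal S$, follow the flow with $v=+1$ until it first leaves the half space $y\ge0$. Let $\Psi(x)$ be the negative of the exit point. The iterate $\Psi^p$ is smooth near the start of any arc of $p$ intervals that meets $\mathcal S$ only at transversal switches.

### C. The output in terms of the switching times

For $t_k<t\le t_{k+1}$, define the *lags*

$$\tau_j=t-t_{k-j+1},\qquad j\ge1,\qquad\text{and}\quad \tau=\tau_1 .$$

Suppose the input has been switching since the infinite past, with intervals bounded below. Integrating the impulse response over each interval gives

$$v_k\,y(t)=-s(\infty)+2\sum_{j\ge1}(-1)^{j-1}\bigl(s(\infty)-s(\tau_j)\bigr).\tag{1}$$

For an actual trajectory, we may replace everything before a chosen time by any convenient past input. This adds a free response $Ce^{At}\bar x$ to the formula for $y$. We call this *rewriting the past*. A free response tends to zero with all its derivatives, and we denote its effects by $o(1)$.

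## III. A template step response keeps the switches apart

Choose smooth nondecreasing functions $\alpha_1,\alpha_2$ on $[0,\infty)$ such that:

- $\alpha_1=0$ near $0$, $\alpha_1=1$ on $[4,\infty)$, and $\int|\alpha_1''|<0.55$;
- $\alpha_2=0$ on $[0,5]$, and $\alpha_2=1$ on $[6,\infty)$.

For $\alpha_1'$ one can take a unimodal bump of height slightly above $1/4$. Our template is

$$s_*(t)=-(1-\alpha_1)\bigl(1-e^{-t/\vartheta}\bigr)+\frac\kappa2(\alpha_1+\alpha_2),$$

where $\kappa>0$ and $0<\vartheta<1/6$. It starts with an inverse response, and pauses at half of its final value:

$$s_*\le\kappa/2\ \text{ on }[0,4],\qquad s_*=\kappa/2\ \text{ on }[4,5],\qquad s_*=\kappa\ \text{ on }[6,\infty).\tag{2}$$

For any step response $s$, put $K(t)=s'(t)+\vartheta^{-1}e^{-t/\vartheta}$, and consider the condition

$$|K(0)|+\int_0^\infty|K'|<0.6 .\tag{3}$$

For the template, $K$ is the derivative of $\alpha_1(1-e^{-t/\vartheta})+\frac\kappa2(\alpha_1+\alpha_2)$. So the left side of (3) tends to $\int|\alpha_1''|$ as $\vartheta,\kappa\to0$. We fix $\vartheta$ and $\kappa$ once and for all, so that $s_*$ satisfies (3).

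**Lemma 1.** *Let a stable plant satisfy (3), and let $v$ be a piecewise constant input with values $\pm1$. Suppose that $v$ changes sign at a sufficiently late time $t_0$, that $y(t_0)=0$, and that $vy\ge0$ just before $t_0$. Then $vy>0$ on $(t_0,t_0+3]$, for as long as $v$ is held constant. In particular, the intervals of every non-sliding trajectory eventually exceed $3$.*

*Proof.* Write $y=\omega-D$, where $\vartheta\dot\omega=v-\omega$, and $D$ is $K*v$ minus a free response. By (3), $D$ is $0.6$-Lipschitz once the free response is small.

By symmetry, let $v$ change from $-1$ to $+1$. Since $y$ reaches zero from below, $(-1-\omega)/\vartheta\ge-0.6$ at $t_0$. Hence

$$D(t_0)=\omega(t_0)\le-1+0.6\,\vartheta .$$

Just after the switch $\dot\omega>0.6$, so $y$ becomes positive. At its next zero, the same argument gives $D\ge1-0.6\,\vartheta$. The time needed for this change in $D$ is at least $10/3-2\vartheta>3$. ∎

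## IV. Sums of switching intervals can compute

Each term of (1) depends on one sum of consecutive intervals. Here we show that recursions of this restricted form can evaluate polynomials and make decisions.

### A. Programs and runs

A *program* of period $p$ is a family of smooth, compactly supported functions $\varphi_{ij}$ on $\mathbb R$, for $0\le i\le p-1$ and $1\le j\le p-1$. Given a real sequence $(q_k)$, and with $i=k\bmod p$, define

$$H_k(q)=-q+\sum_{j=1}^{p-1}\varphi_{ij}(S_j),\qquad S_j=q+q_{k-1}+\dots+q_{k-j+1}.$$

The sequence is a *$\delta$-run* if, for each $k\ge0$,

$$|H_k(q_k)|\le\delta,\qquad\text{and}\qquad H_k(q)\ge-\delta\ \text{ for all }q\le q_k .$$

Thus $q_k$ is approximately the first zero of $H_k$. We call each index $i$ a *gate*, and $q_k$ its output. We always take $\delta\le1$.

### B. Three kinds of gates

*Function gate.* Given a smooth, compactly supported $\gamma$, choose $\beta>0$ with $\beta|\gamma'|\le1/2$. Set

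$$\varphi_{i2}=\beta\gamma\circ(\mathrm{id}+\beta\gamma)^{-1},$$

and let the other $\varphi_{ij}$ vanish. Then $H_k$ vanishes at $\beta\gamma(q_{k-1})$, and $-2\le H_k'\le-2/3$. Hence $q_k=\beta\gamma(q_{k-1})+O(\delta)$.

*Linear gate.* Let $\chi$ be smooth, compactly supported, $1$-Lipschitz, and equal to the identity on $[-R,R]$. We fix $R$ below. Set

$$H_k(q)=-q+\sum_{j=1}^{p-2}c_j\bigl(\chi(S_{j+1})-\chi(S_j)\bigr).$$

We allow $c_j\ne0$ only if $q_{k-j}$ is the output of a function gate. The gate's *input* is $u=\sum c_jq_{k-j}$.

*Comparator gate.* This is a linear gate with an added term $\varphi(q)$. We choose $\varphi$ to vanish on $(-\infty,1/2]$, and such that $-q+\varphi(q)$

- is at least $-1$ on $(-\infty,3]$,
- equals $-1$ at $q=1$, and
- is at least $-1/2$ on $[2,3]$.

All outputs have bounds that do not depend on $R$. For a function gate, $|H_k(q)|\le1$ forces $|q|\le1+\sup|\varphi_{i2}|$. For the other gates, use this bound together with $|\chi(S_{j+1})-\chi(S_j)|\le|q_{k-j}|$.

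Let $R_0\ge3$ exceed all these bounds, and take $R=pR_0$. From the third period of a run onwards, every $\chi$ acts as the identity when $|q|\le R_0$. A linear gate then has $H_k(q)=u-q$, so that $q_k=u+O(\delta)$.

For small $\delta$, the comparator obeys the alternative

$$q_k>3,\qquad\text{or else}\qquad q_k<2\ \text{ and }\ u\le1+\delta .\tag{4}$$

Indeed, if $q_k\ge2$, then $H_k(1)\ge-\delta$ gives $u\ge1-\delta$. Hence $H_k\ge1/2-\delta$ on $[2,3]$, and so $q_k>3$. If $q_k<2$, then $\delta\ge H_k(q_k)\ge u-1$.

Also, if $|u|<1/4$, then $H_k(1/2)<-\delta$. In that case $q_k<1/2$, and the comparator acts as a linear gate.

### C. A program for a map near a manifold

Let $M$ be a closed manifold. Embed it in $(-1,1)^d$ together with a closed tubular neighbourhood $N$, and let $\pi:N\to M$ be the projection. Fix a point $m_*\in M$.

By the Weierstrass theorem, there is a polynomial $P_0$ such that $P_0>3/2$ on $[-3,3]^d\setminus N$, and $|P_0|<1/8$ on a smaller closed tubular neighbourhood $N_0$. Let $P:\mathbb R^d\to\mathbb R^d$ be any polynomial map. We shall choose it in Section VI.

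Call a quantity *available* if it is a fixed linear combination of outputs of earlier function gates. If $u$ is available, then a linear gate followed by a function gate makes $\gamma(u)$ available, up to $O(\delta)$.

By polarization, every polynomial is a finite linear combination of powers of affine forms. We cut these powers off outside large intervals. Then finitely many pairs of gates make available any polynomial in available quantities, provided those quantities lie in $[-3,3]$.

One period of our program receives an available vector $\xi\in\mathbb R^d$ from the previous period. It has three stages.

1. *Clip.* Compute $\zeta_l=\gamma(\xi_l)$ for $1\le l\le d$, where $|\gamma|\le2$ and $\gamma$ is the identity on $[-1,1]$.
2. *Test.* Compute $P_0(\zeta)$, and feed it to a comparator. Follow this by a function gate whose $\gamma$ is $0$ on $(-\infty,2]$, and is $1$ from $3$ up to the comparator's output bound. This makes available a flag $\nu$.
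3. *Update or reset.* Compute $\xi^+=(1-\nu)P(\zeta)+\nu m_*$, and pass it to the next period.

Let $p$ be the total number of gates. Then $p\ge4$, and each gate reads only outputs that are at most $p-2$ places back, as required. Collect the outputs of one period in a vector $Q\in\mathbb R^p$. Then $\xi^+=LQ$, for a fixed linear map $L$.

Now replace $\chi$ by the identity, and drop the comparator's term $\varphi$. The $p$ numbers $H_k(q_k)$ become the entries of

$$\Phi(Q,\xi)-Q,\tag{5}$$

for a smooth map $\Phi$. The map $Q\mapsto Q-\Phi(Q,\xi)$ is triangular, with diagonal derivatives in $[2/3,2]$. So it is a diffeomorphism of $\mathbb R^p$, and its inverse has bounded derivatives of every positive order, including those in $\xi$. Let $\iota(\xi)$ be the zero of (5). By construction,

$$L\iota=P\quad\text{on }N_0 .$$

**Lemma 2.** *The following hold for small $\delta$.*

*(a) In a $\delta$-run, from the third period onwards, $\xi^+$ is within $O(\delta)$ of $P(N)\cup\{m_*\}$. If such a period has $\xi\in N_0$, then its numbers $H_k(q_k)$ are given by (5).*

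*(b) Suppose that a two-sided sequence has $\xi\in N_0$ and $|\Phi(Q,\xi)-Q|\le\delta$ in every period. Then $|q_k|<R_0$, and the numbers $H_k(q_k)$ are given by (5). Moreover $H_k'(q)\le-2/3$ at every $q\le q_k$ with $|H_k(q)|\le1$.*

*Proof.* (a) Whatever $\xi$ is, $\zeta$ lies in $[-3,3]^d$. By (4), either $\nu=1+O(\delta)$, or else $\nu=O(\delta)$ and $P_0(\zeta)\le1+O(\delta)$. The first case gives $\xi^+=m_*+O(\delta)$. The second gives $\zeta\in N$ and $\xi^+=P(\zeta)+O(\delta)$. If $\xi\in N_0$, then the comparator has $|u|<1/4$, and acts as a linear gate.

(b) The equations give the same output bounds as before, first for the function gates and then for the others. The comparator's output is $P_0(\xi)+O(\delta)<1/2$. So the replacements leading to (5) change nothing at the points $q$ in question. At those points a linear or comparator gate has $H_k'=-1$, and a function gate has $H_k'\le-2/3$. ∎

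## V. A rational plant runs the program from every initial state

### A. Writing a clock and the program into the step response

The plant has to know which gate comes next. We encode this in the rough length of each interval.

Choose numbers

$$5>\ell_0>\ell_1>\dots>\ell_{p-1}>4$$

that are linearly independent over $\mathbb Q$. We call $0,\dots,p-1$ *labels*. For a multiset $\sigma$ of labels, let $\ell_\sigma$ be the corresponding sum. Different multisets have different sums. Define

- the *notch* $I_a=(\ell_a-w,\ell_a+w)$,
- its *flank* $[\ell_a-w/2,\ell_a+w/2]$, and
- the *window* $W_\sigma=[\ell_\sigma-2pw,\ell_\sigma+2pw]$, for $2\le|\sigma|\le2p$.

Choose $w<1/(2p)$ so small that the notches have disjoint closures inside $(4,5)$, and the windows are pairwise disjoint.

Set $\Lambda_\sigma=-1$ for $\sigma=\{a,a+1\}$, where $0\le a\le p-2$. Set $\Lambda_\sigma=+1$ for $\sigma=\{p-2,p-2,p-1\}$, and $\Lambda_\sigma=0$ otherwise. Also put $d_0=0$, and $d_a=1$ for $a\ge1$.

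The clock is a smooth function $\psi^0$, compactly supported in $(2,5p)$, with these properties.

- **(C1)** $\psi^0\ge2p+1$ on $[3,\ell_0]$ outside the notches, and $\psi^0(\ell_0+w)\le-2p-1$.
- **(C2)** On the flank of $I_a$, $\psi^0(\tau)=d_a-(\tau-\ell_a)/w$. On the part of $I_a$ before the flank, $\psi^0\ge d_a+1/2$. If $a\ge1$, then $\psi^0\ge1/2$ on all of $I_a$.
- **(C3)** $|\psi^0|\le1$ on $[6,\infty)$, and $\psi^0=(-1)^{|\sigma|-1}\Lambda_\sigma$ on $W_\sigma$.

For the program, let $\sigma(i,j)=\{i,i-1,\dots,i-j+1\}$, with labels taken modulo $p$. These sets are distinct for $1\le j\le p-1$. Define

$$\psi^1(t)=\frac\eta w\sum_{i,j}(-1)^{j-1}\varphi_{ij}\!\left(\frac{t-\ell_{\sigma(i,j)}}\eta\right).$$

Choose $\eta>0$ so small that each term is supported in its own flank or window, and that

$$2p\,\frac\eta w\sum_{i,j}\sup|\varphi_{ij}|<\frac18,\qquad \eta\sup|\chi|<\frac w2 .\tag{6}$$

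Finally, put $\psi=\psi^0+\psi^1$ and $s_0=s_*-\mu\psi/2$. Here $\mu>0$ is any number small enough that $s_0$ satisfies (3).

### B. Rational approximation

Fix an integer $r\ge1$ and a rate $\lambda\ge1$. For a rational plant with step response $s$, let

$$e(t)=\bigl(s(t)-s(\infty)\bigr)-\bigl(s_0(t)-\kappa\bigr).$$

Call the plant a *$\delta$-approximant* if it is strictly proper, its poles have real parts below $-\lambda$, and

$$\sup_{t\ge0}\ \exp(\lambda t)\,|e^{(j)}(t)|<\delta\qquad\text{for }0\le j\le r+1 .$$

We always choose $\delta$ last. The constants in $O(\delta)$ may depend on all earlier choices. They do not depend on the approximant, on its order, or on the trajectory.

**Lemma 3.** *For every $\delta>0$, the $\delta$-approximants with simple real poles contain a nonempty open set of plants of some order. For small $\delta$, every $\delta$-approximant is BRL-URF and satisfies (3).*

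*Proof.* As a function of $z=\exp(-t)$, the expression $\exp((\lambda+1)t)(\kappa-s_0(t))$ is smooth on $[0,1]$, because it vanishes near $z=0$. Approximate it in $C^{r+1}[0,1]$ by a polynomial $\Pi$, and set

$$s(t)=\Pi(1)-z^{\lambda+1}\Pi(z).$$

This is the step response of a strictly proper plant, with simple poles among $-\lambda-1,-\lambda-2,\dots$. Since $d/dt=-z\,d/dz$, a close enough $\Pi$ gives a $\delta$-approximant. The defining conditions survive small changes of the plant's coefficients.

For small $\delta$, condition (3) is inherited from $s_0$. So are $s'(0)<0$ and $s(\infty)=\kappa-e(0)>0$. ∎

Suppose that all past intervals exceed $3$, and that $3\le\tau\le5$. Then $\tau_2>6$, so (1) and (2) give

$$\frac{v_ky}\mu=\frac{\kappa-2s_*(\tau)}\mu+\sum_{j\ge1}(-1)^{j-1}\psi(\tau_j)+\frac\eta wE_k+o(1),\tag{7}$$

where

$$E_k=\frac w{\mu\eta}\Bigl(e(0)-2\sum_{j\ge1}(-1)^{j-1}e(\tau_j)\Bigr).\tag{8}$$

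The first term on the right of (7) is nonnegative, and vanishes for $4\le\tau\le5$. Both $E_k$ and its time derivative are $O(\delta)$.

### C. The clock synchronizes itself

**Lemma 4.** *Let $\delta$ be small, and take any non-sliding trajectory of a $\delta$-approximant. After discarding finitely many switches and renumbering, $h_k$ lies on the flank with label $i=k\bmod p$. Write $h_k=\ell_i+\eta q_k$. On that flank, with $\tau=\ell_i+\eta q$,*

$$\frac w{\mu\eta}\,v_ky=H_k(q)+E_k+o(1).\tag{9}$$

*In particular, $(q_k)$ is eventually an $O(\delta)$-run.*

*Proof.* We show in turn that the intervals acquire labels, that the labels follow a rule, and that the rule makes them cyclic.

*Step 1: Every late interval ends in a notch.* By Lemma 1, and by rewriting the past, we may assume that all intervals exceed $3$. Then fewer than $2p$ lags lie in the support of $\psi$. By (6), the total contribution to (7) from $\psi^1$, from $E_k$ and from the free response is eventually less than $1/4$ in magnitude.

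By (C3), the terms $\psi^0(\tau_j)$ with $j\ge2$ contribute at most $2p$ in magnitude. So (C1) shows that $v_ky>0$ on $[3,\ell_0]$ outside the notches, and that the relay must switch before $\tau=\ell_0+w$. Each late interval therefore belongs to some $I_a$. We give it the label $a$.

*Step 2: The next label depends only on the last two.* Wait until the last $2p$ intervals have labels. Let the latest two be $b'$ and then $b$.

While $\tau\in I_a$, each lag $\tau_j$ with $2\le j\le2p$ lies in the window of the multiset formed by $a$ and the last $j-1$ labels. Later lags lie beyond the support of $\psi$. Hence, with an error less than $1/4$,

$$v_ky/\mu\approx\psi^0(\tau)+\Lambda,\qquad\text{where }\Lambda=\Lambda_{\{a,b\}}+\Lambda_{\{a,b,b'\}} .$$

Let $a\ge1$. If $\Lambda\ge0$, then (C2) rules out a switch in $I_a$. If $\Lambda=-1$, then $v_ky$ is positive before the flank, and would be negative at its right end. So if this notch is reached, the switch occurs on its flank.

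Notches with larger labels come earlier. Thus the next label is the largest $a\ge1$ such that

$$|a-b|=1\quad\text{and}\quad\{a,b,b'\}\ne\{p-2,p-2,p-1\}.$$

If there is no such $a$, the next label is $0$.

*Step 3: The labels become cyclic.* The rule has two cases.

- After $b\le p-2$ comes $b+1$. The only exception is $b=b'=p-2$, which is followed by $p-3$.
- After $p-1$ comes $0$ if $b'=p-2$, and $p-2$ otherwise.

No label is followed by itself, so the exception can occur only at the start. The labels therefore reach the pair $(p-2,p-1)$. From then on they repeat $0,1,\dots,p-1$. In this regime $\Lambda=0$ when $I_0$ is reached, so that switch too occurs on its flank.

Now consider the flank with label $i=k\bmod p$. The clock terms in (7) add up to $-\eta q/w$. For $j\le p-1$ we have $\tau_j=\ell_{\sigma(i,j)}+\eta S_j$, and $\psi^1$ vanishes at all later lags. This proves (9).

We have $v_ky\ge0$ up to the switch, and $y=0$ at the switch. For $q$ to the left of the flank, $H_k(q)>0$ by (6). Hence the sequence is eventually an $O(\delta)$-run. ∎

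These computations use only the lengths of the past intervals. So they apply to any input whose past intervals lie on the flanks in cyclic order. For such an input, $v_ky>0$ from $\tau=3$ up to the next scheduled flank, and (9) holds on that flank.

## VI. Every diffeomorphism is approximated on an attractor

### A. An invariant graph

We need a simple case of the graph transform method [19]. The Appendix has its proof.

**Lemma 5.** *Let $f$ be a smooth diffeomorphism of a closed manifold $M$, and let $U$ be a $C^r$ neighbourhood of $f$. Let $\mathbb B$ be the closed unit ball of a Hilbert space. Suppose that $T:M\times\mathbb B\to M\times\mathbb B$ is close enough in $C^{r+1}$ to $(m,z)\mapsto(f(m),0)$. Then there are a $C^r$ map $\Gamma:M\to\mathbb B$ and a diffeomorphism $g\in U$ with*

$$T(m,\Gamma(m))=\bigl(g(m),\Gamma(g(m))\bigr).$$

*Moreover, $T$ at least halves the quantity $\|z-\Gamma(m)\|$.*

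### B. The realization theorem

**Theorem 1.** *Let $f$ be a smooth diffeomorphism of a closed manifold $M$. Let $r\ge1$, let $U$ be a $C^r$ neighbourhood of $f$, and let $\epsilon_0>0$. Then there are an integer $p$ and a nonempty open set of BRL-URF plants of some order, with simple real poles and with*

$$\int_0^\infty|s'-s_*'|<\epsilon_0 ,$$

*such that each of these plants admits a $C^r$ embedding $\Theta:M\to\mathcal S$ and a diffeomorphism $g\in U$ with the following properties.*

*(a) Trajectories from $\Theta(M)$ meet $\mathcal S$ only at transversal switches, and $\Psi^p\circ\Theta=\Theta\circ g$.*

*(b) The union $\mathcal A$ of the trajectories from $\pm\Theta(M)$ is compact. After identifying $x$ with $-x$, the flow on $\mathcal A$ is a suspension of $g$.*

*(c) The set $\mathcal A$ is Lyapunov stable, and attracts every non-sliding trajectory.*

*Proof.* The steps are as follows.

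- Step 1: One period of the loop is a small perturbation of $(f,0)$, on a space of histories.
- Step 2: Its invariant graph consists of trajectories of the RFS.
- Step 3: The graph embeds in the state space.
- Step 4: Every non-sliding trajectory approaches it.

*Step 1: The map on histories.* Use the program of Section IV-C and a $\delta$-approximant from Section V. At the start $k$ of a period, record the past by

$$Z=(\rho q_{k-1},\rho^2q_{k-2},\dots)\in\ell^2,$$

where $0<\rho<1$. Choose $\lambda$ so that $\exp(-4\lambda)<\rho^{r+2}$.

Evaluate (8) at the $p$ switches that end the intervals of this period. This gives a vector $E(Q,Z)$. To define it for all $(Q,Z)$, use $\chi(Z_j/\rho^j)$ in place of $q_{k-j}$, and also apply $\chi$ to each entry of $Q$. This changes nothing when all $|q_k|\le R_0$.

By (6), we always have $\tau_j\ge4j$. The $j$th term of (8) depends on $j$ coordinates, and its $C^{r+1}$ norm is

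$$O(\delta)\,\exp(-4\lambda j)\,(j\rho^{-j})^{r+1}.$$

These bounds are summable. Hence $E=O(\delta)$ in $C^{r+1}$.

For small $\delta$, the contraction principle and the implicit function theorem show that

$$Q=\Phi(Q,\xi)+E(Q,Z)\tag{10}$$

has a unique solution $Q(\xi,Z)$. It equals $\iota(\xi)+O(\delta)$ in $C^{r+1}$.

Let $\mathbb B$ be the unit ball of $\mathbb R^d\oplus\ell^2$, with points $z=(z_0,Z)$. For a small $\epsilon_1>0$, put

$$\xi=m+\epsilon_1z_0,\qquad Q=Q(\xi,Z),\qquad \xi^+=LQ .$$

Define $T(m,z_0,Z)=(m^+,z_0^+,Z^+)$ by

$$m^+=\pi(\xi^+),\qquad z_0^+=\frac{\xi^+-\pi(\xi^+)}{\epsilon_1},\qquad Z^+=(\rho Q_{p-1},\dots,\rho^pQ_0,\rho^pZ).$$

We now fix the constants, in this order.

1. Take $\epsilon_1$ so small that $\xi\in N_0$, and that $f(\pi(m+\epsilon_1z_0))$ is $C^{r+1}$-close to $f(m)$.
2. Take the polynomial map $P$ close to $f\circ\pi$ in $C^{r+1}(N)$. Then $\pi\circ P$ is close to $f\circ\pi$, and $(P-\pi\circ P)/\epsilon_1$ is small. We also require that $P(N)$ lie within $\epsilon_1/4$ of $M$. This fixes the program.
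3. Choose the $\ell_a$, $w$, $\eta$ and $\mu$ as in Section V-A, with $\mu\int|\psi'|<\epsilon_0$.
4. Take $\rho$ so small that $Z^+$ is $C^{r+1}$-small when $Q=\iota(\xi)$, and that $R_0\rho/(1-\rho)<1/2$. Then fix $\lambda$.
5. Take $\delta$ small, and take the open set of plants given by Lemma 3.

These choices bring $T$ as close to $(f,0)$ as Lemma 5 requires. That lemma gives $\Gamma$ and $g$.

*Step 2: The graph consists of trajectories.* Since $g$ is invertible, each point of the graph has a two-sided $T$-orbit on the graph. String together the vectors $Q$ along this orbit, to get a sequence $(q_k)$. By the definition of $T$, the coordinate $Z$ is the record of the past of this sequence, and $\xi$ is $L$ applied to the previous $Q$. By (10), Lemma 2(b) applies.

Let $v$ switch at intervals $\ell_{k\bmod p}+\eta q_k$, and let $x(t)$ be the bounded response of the plant. There is no free response. By (9) and (10), $y$ vanishes at every switch.

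By Lemma 2(b), the function $H_k+E_k$ has negative slope at each of its zeros $q\le q_k$ on the flank. So $q_k$ is the only such zero, and the switch is transversal. With the remark after Lemma 4, this gives $v_ky>0$ for $3\le\tau<h_k$. Lemma 1 gives the same for $0<\tau\le3$. Thus $x(t)$ is a trajectory of the RFS.

*Step 3: The embedding.* At the start of a period,

$$v_kx(t_k)=\sum_{j\ge1}(-1)^{j-1}\int_{t_k-t_{k-j+1}}^{t_k-t_{k-j}}\exp(At)B\,dt .$$

The poles lie to the left of $-\lambda$. So the summation in Step 1 shows that this is a $C^{r+1}$ function $\Xi(Z)$, with bounded derivatives. Let $\Theta(m)$ be its value at the $Z$ component of $\Gamma(m)$. Step 2 gives $\Psi^p\circ\Theta=\Theta\circ g$.

Near $\Theta(M)$, the next $p$ switching times are smooth functions of the point of $\mathcal S$. Hence so is $Q$. The map $x\mapsto g^{-1}(\pi(LQ))$ is a $C^r$ left inverse of $\Theta$. Therefore $\Theta$ is an embedding, which proves (a).

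The set $\mathcal A$ is the union of the arcs of $p$ intervals that start from $\pm\Theta(M)$, so it is compact. A point of $\mathcal A$ determines its future, including the labels. It therefore determines both the time to the next start of a period, and the point of $M$ reached then. This proves (b).

*Step 4: Attraction and stability.* Take any non-sliding trajectory. By Lemma 4, it eventually produces an $O(\delta)$-run. By Lemma 2(a), eventually $|q_k|<R_0$, and $\xi$ is within $\epsilon_1/2$ of $M$. Rewrite the earlier past with cyclic labels and $q_k=0$.

At the start of the $n$th period, put

$$m_n=\pi(\xi),\qquad z_n=\bigl((\xi-m_n)/\epsilon_1,\ Z\bigr)\in\mathbb B .$$

By (9) and Lemma 2(a), equation (10) holds up to $o(1)$. Hence $(m_{n+1},z_{n+1})$ is within $o(1)$ of $T(m_n,z_n)$. Lemma 5 gives

$$\|z_{n+1}-\Gamma(m_{n+1})\|\le\tfrac12\|z_n-\Gamma(m_n)\|+o(1).\tag{11}$$

So these distances tend to zero. Since $\Xi$ is Lipschitz, the state at the start of the period is $\pm\Theta(m_n)+o(1)$. By transversality, the whole trajectory approaches $\mathcal A$.

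Finally, a trajectory that starts close to $\mathcal A$ reaches a point close to some $\pm\Theta(m)$, through transversal switches. Give it the past of the trajectory in $\mathcal A$ through that point. The free response is then uniformly small, so all the above estimates hold with no waiting time. The error in (11) is bounded by a constant times the size of this free response. Hence the trajectory stays close to $\mathcal A$. This proves (c). ∎

For these plants, every non-sliding periodic orbit has a multiple of $p$ switches per period. This is why the Brouwer argument of [1], which would give a periodic orbit for every high iterate of $\Psi$, cannot apply.

## VII. Consequences for predicting oscillations

### A. Almost every relay experiment can fail to become periodic

**Corollary 1.** *There is a nonempty open set of BRL-URF plants of some order, for each of which almost every initial state has a unique trajectory, and this trajectory converges to no periodic orbit. In particular, these plants have no asymptotically stable limit cycle.*

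*Proof.* Let $f$ be an Anosov diffeomorphism of the two-torus, and let $U$ contain only Anosov diffeomorphisms [20].

Consider a submanifold of $\mathcal S$ that has codimension at least two in the state space. The states that reach it after finitely many transversal switches form a null set, because they are covered by countably many $C^1$ images of sets of lower dimension.

Apply this first to the tangency sets $\{Cx=0,\ CAx=\pm CB\}$. It follows that almost every state has a unique trajectory, with only transversal switches. This trajectory converges to $\mathcal A$.

There are countably many periodic orbits in $\mathcal A$, and each has a multiplier outside the unit circle. A trajectory that converges to one of them must enter a local centre-stable manifold of its return map [20]. That manifold has codimension at least two in the state space. So these trajectories too come from a null set. ∎

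### B. The number of stable limit cycles is unrestricted

**Corollary 2.** *For every positive integer $J$, there is a nonempty open set of BRL-URF plants of some order, with exactly $J$ non-sliding periodic orbits up to sign. All of them are asymptotically stable, and every non-sliding trajectory converges to one of them or to its negative.*

*Proof.* Let $M$ consist of $J$ points, and let $f$ be the identity. ∎

**Corollary 3.** *There is a BRL-URF plant of finite order, with real poles, whose RFS has infinitely many asymptotically stable limit cycles.*

*Proof.* We use the theorem of Newhouse and Robinson [21], [22]. Consider a $C^3$ one-parameter family of surface diffeomorphisms, with a saddle whose jacobian determinant has modulus less than one. Suppose the saddle has a quadratic homoclinic tangency that unfolds with nonzero speed. Then some members of the family have infinitely many attracting periodic orbits.

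These hypotheses survive $C^3$-small changes of the family. Choose a smooth family $f_\theta$ on the two-sphere that satisfies them, with $\theta$ ranging over a circle.

Carry $\theta$ through the proof of Theorem 1, with $r=3$. Approximate $f_\theta\circ\pi$ by polynomials $P_\theta$ of one fixed degree, with coefficients smooth in $\theta$. Use a fixed spanning set of powers of affine forms, and put the coefficients inside the function gates. All constants can then be chosen uniformly in $\theta$. In Lemma 3, approximate jointly in $(z,\theta)$.

Apply Lemma 5 on $M\times S^1$, to the map that leaves $\theta$ unchanged. This gives plants whose return maps $g_\theta$ form a family that is $C^3$-close to $f_\theta$. So some $g_\theta$ has infinitely many attracting periodic orbits. Each gives a cycle that is asymptotically stable within the asymptotically stable set $\mathcal A$, and hence in the RFS. ∎

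Thus no count of the root locus crossings can bound the number of stable limit cycles from above.

### C. Relays with hysteresis

Practical autotuners use hysteresis. Let $v$ change from $+1$ to $-1$ when $y$ falls to $-1$, and change back when $y$ rises to $+1$. There are no sliding solutions now. Define $\Psi$ in the corresponding way on $\{Cx=1\}$, and use the nondecreasing template

$$s_{\rm h}=\alpha_1+\frac\kappa2(\alpha_1+\alpha_2).$$

**Theorem 2.** *Let $M,f,r,U,\epsilon_0$ be as in Theorem 1. There are a stable rational plant with real poles and $\int|s'-s_{\rm h}'|<\epsilon_0$, an integer $p$, a $C^r$ embedding $\Theta$ of $M$ in $\{Cx=1\}$, and a diffeomorphism $g\in U$, such that the above hysteretic loop has $\Psi^p\circ\Theta=\Theta\circ g$. Along every trajectory, the states at every $p$th switch, counted from a suitable one, converge to $\Theta(M)\cup-\Theta(M)$.*

*Proof.* Replace $s_*$ by $s_{\rm h}$, with final value $1+\kappa$, and replace $y$ by $y+v$. Switching occurs when $v(y+v)$ reaches zero.

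Condition (3) is now imposed on $K=s'$. It holds for the template if $\kappa$ was fixed small enough. Then $y$ is eventually $0.6$-Lipschitz, and must travel a distance $2$ between switches. This gives Lemma 1.

The function $s_{\rm h}-1$ satisfies (2). Hence (7) holds for $v_k(y+v_k)$, with $s_{\rm h}-1$ in place of $s_*$. The rest of the proof of Theorem 1 is unchanged. ∎

## Appendix. Proof of Lemma 5

Write $T=(T_1,T_2)$, and let $\epsilon$ be its $C^{r+1}$ distance from $(f,0)$. Let $\mathcal G$ be the set of maps $\Gamma:M\to\mathbb B$ with $C^{r,1}$ norm at most one. By the interpolation inequalities for derivatives, $\mathcal G$ is complete in the supremum metric.

For $\Gamma\in\mathcal G$, the map $g_\Gamma=T_1(\cdot,\Gamma(\cdot))$ is within $O(\epsilon)$ of $f$ in $C^{r,1}$. For small $\epsilon$, it is a diffeomorphism in $U$, and its inverse is bounded in $C^{r,1}$, uniformly in $\Gamma$. Therefore

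$$\Gamma^+=T_2(\cdot,\Gamma(\cdot))\circ g_\Gamma^{-1}$$

has $C^{r,1}$ norm $O(\epsilon)$, and lies in $\mathcal G$.

For any $(m',z')=T(m,z)$,

$$\begin{aligned}\|z'-\Gamma^+(m')\|&\le\|T_2(m,z)-T_2(m,\Gamma(m))\|+\|\Gamma^+(g_\Gamma(m))-\Gamma^+(m')\|\\&\le O(\epsilon)\,\|z-\Gamma(m)\| .\end{aligned}$$

Make this factor at most $1/2$. Taking $(m,z)$ on a second graph shows that $\Gamma\mapsto\Gamma^+$ is a contraction of $\mathcal G$. Its fixed point, together with $g=g_\Gamma$, has the required properties. ∎
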